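# Sharp Excess Risk for Locally Strongly Convex Population Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the expected excess risk of any algorithm that approximately minimizes the empirical risk, when curvature is assumed only for the population risk and only near its minima. For convex problems with $n$ samples and $d$ parameters, Yi, Wang and Ma obtained the order $\log d/n$ for losses with Lipschitz Hessians. Without that hypothesis, the best bound we know of has order $d/n$. We show that Lipschitz gradients alone give $O(1/n+d/n^2)$, so that $n\gg\sqrt d$ samples suffice. We prove a lower bound that matches in the dimension, the sample size, the noise level and the condition number. Up to one logarithm, it holds even when the population risk is globally strongly convex. With Lipschitz Hessians, we obtain the optimal leading term for convex problems. For non-convex problems, we reduce the dependence on the number of local minima from linear to logarithmic.

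## 1 Introduction

Training drives down the empirical risk, while the quality of the trained model is measured by its population risk. When every loss is strongly convex, stability links the two and gives an excess risk of order $1/n$ in any dimension (Shalev-Shwartz et al., 2009). In many problems, however, a single loss is flat in most directions, and curvature appears only after taking the expectation.

Two kinds of guarantees cover this situation, and each has a limitation. Yi, Wang and Ma (2022), cited below as YWM, prove a bound of order $\sqrt{\epsilon(t)}+\log d/n$, where $\epsilon(t)$ is the optimization error after $t$ steps. They need every loss to have a Lipschitz Hessian, which excludes the Huber and squared hinge losses. Their bound also scales as $\lambda^{-4}$ in the curvature $\lambda$, and they leave its improvement open. Zhang, Yang and Jin (2017) need only Lipschitz gradients, but their bound $\tilde O(d/n)$ says nothing once $d\ge n$.

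We determine what happens without Lipschitz Hessians. The empirical risk does lose curvature in high dimension, but at most by a factor $1+\kappa d/n$, where $\kappa$ is the condition number. The excess risk grows by the same factor.

Technically, the proof has three steps. 1) An auxiliary stochastic gradient sequence shows that a sublevel set of the empirical risk, with its linear part removed, is narrow in any one fixed direction. 2) Such a set has small Gaussian width. We define it with half of the sample and apply uniform convergence over it with the other half. 3) The gradient noise of either half is a fixed direction for the other half, so the first step controls it at no cost in the dimension.

Concretely, let $\sigma^2$ be the gradient variance at the population minimum. Omitting the remainder terms stated in the theorems, the results are as follows.

- For convex losses with Lipschitz gradients, the expected excess risk is at most of order
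$$\Big(1+\frac{\kappa d}{n}\Big)\Big(\epsilon(t)+\frac{\sigma^2}{\lambda n}\Big).$$
This is the main result (Theorem 2).
- The statistical part of this bound is attained by a problem whose empirical minimizer is unique (Theorem 3). In particular, the logarithmic dependence on $d$ in YWM fails without a condition on the Hessians.
- Under the assumptions of YWM, the factor $1+\kappa d/n$ disappears (Theorem 4). Their non-convex bounds improve as well (Theorem 5).

## 2 Preliminaries

### 2.1 Notations and Assumptions

The parameter space $\mathcal W\subset\mathbb R^d$ is convex and compact, with non-empty interior, diameter $D$ and Euclidean projection $\mathcal P_{\mathcal W}$. The loss satisfies $0\le f(w,z)\le M$ on $\mathcal W$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, let
$$R(w)=\mathbb E f(w,z),\qquad R_S(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad w^*\in\arg\min_{\mathcal W}R .$$
We put $\sigma^2=\mathbb E\|\nabla f(w^*,z)-\nabla R(w^*)\|^2$, and $L_0$ is an upper bound on $\|\nabla f(w^*,z)\|$. The letters $C$ and $c$ denote large and small positive numerical constants, which may change from line to line.

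**Assumption 1 (Convexity and first-order smoothness).** Each $f(\cdot,z)$ is convex on $\mathbb R^d$ and has an $L_1$-Lipschitz gradient.

**Assumption 2 (Local growth).** There are $\lambda,\rho>0$ such that every $w\in\mathcal W$ with $\|w-w^*\|\le\rho$ satisfies
$$R(w)-R(w^*)-\langle\nabla R(w^*),w-w^*\rangle\ge\frac\lambda2\|w-w^*\|^2 .$$

Local strong convexity implies Assumption 2, and $w^*$ may lie on the boundary of $\mathcal W$. Decreasing $\rho$ if necessary, we assume $\lambda\rho^2\le M$. If the inequality holds on all of $\mathcal W$, we take $\lambda\rho^2=M$. We write
$$\kappa=L_1/\lambda\ge1,\qquad \Lambda=1+\kappa d/n .$$

The next condition is the smoothness assumption of YWM. Only Theorems 4 and 5 use it.

**Assumption 3 (Second-order smoothness).** On $\mathcal W$, the maps $f(\cdot,z)$, $\nabla f(\cdot,z)$ and $\nabla^2f(\cdot,z)$ are Lipschitz with constants $L_0$, $L_1$ and $L_2$.

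### 2.2 Remainders and Generalization

Let $w_t\in\mathcal W$ be the output of an arbitrary, possibly randomized, algorithm after $t$ steps. Set
$$\Delta_t=R_S(w_t)-\min_{\mathcal W}R_S,\qquad \epsilon(t)=\mathbb E\Delta_t .$$
As in Carmon, Livni and Yehudayoff (2024), we separate each loss into its tangent at $w^*$ and the remainder
$$b(w,z)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle .$$
Let $B$ and $B_S$ be the population and sample means of $b$. Let $g_S=\nabla R_S(w^*)-\nabla R(w^*)$ and $\ell(w)=\langle\nabla R(w^*),w-w^*\rangle$. Optimality of $w^*$ gives $\ell\ge0$ on $\mathcal W$, and
$$
\begin{aligned}
R(w)-R(w^*)&=\ell(w)+B(w),\\
R_S(w)-R_S(w^*)&=\ell(w)+B_S(w)+\langle g_S,w-w^*\rangle .
\end{aligned}\tag{1}
$$
It therefore suffices to bound $B$ by $B_S$ and to control the noise term.

## 3 Excess Risk under Convex Problems

### 3.1 Generalization of the Remainder

We begin with an estimate in one direction. It does not involve $d$.

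**Lemma 1.** *Under Assumptions 1 and 2, fix a unit vector $y$ and $0<\tau\le\rho/2$. Let $S$ have size $m$. With probability at least $1-e^{-m/(8\kappa)}$, all $w\in\mathcal W$ satisfy*
$$\langle y,w-w^*\rangle\le2\tau+\frac{14B_S(w)}{\lambda\tau}+2e^{-m/(32\kappa)}\|w-w^*\| .$$

To see why, start a point at $w^*$, push it in the direction $y$, let stochastic gradient steps on the remainders pull it back, and repeat. If $w$ lies far out in the direction $y$, each push brings the point closer to $w$. If $B_S(w)$ is small, the gradient steps barely move it away from $w$. Since the point ends almost where it started, these cannot both happen.

Averaging over directions and splitting the sample gives a comparison that is uniform in $w$.

**Theorem 1.** *Under Assumptions 1 and 2, let $n\ge C\kappa\log(2d)$. With probability at least $1-e^{-cn/\kappa}$, every $w\in\mathcal W$ with $B_S(w)\le\lambda\rho^2/12$ satisfies*
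$$B(w)\le C\Big(1+\frac{\kappa d}{n}\Big)B_S(w)+\lambda\rho^2e^{-cn/\kappa}.$$

Both statements are proved in Appendix B.1. For quadratic losses, the matrix Chernoff inequality gives such a comparison with a constant factor. Theorem 1 is a counterpart for general smooth convex functions.

### 3.2 Excess Risk with Lipschitz Gradients

**Theorem 2.** *Under Assumptions 1 and 2, let $n\ge C\kappa\log(2d)$. Every algorithm satisfies*
$$\mathbb E[R(w_t)-R(w^*)]\le C\Big(1+\frac{\kappa d}{n}\Big)\Big(\epsilon(t)+\frac{\sigma^2}{\lambda n}\Big)+CM\big(e^{-cn/\kappa}+\xi\big),\tag{2}$$
*where*
$$\xi=\mathbb P(\Delta_t>c\lambda\rho^2)+\min\Big\{\frac{\sigma^2}{n\lambda^2\rho^2},\ \exp\Big(-\frac{cn\lambda^2\rho^2}{L_0^2}\Big)\Big\}.$$

The proof is in Appendix B.2. The term $\xi$ accounts for the growth being only local. By Markov's inequality,
$$M\xi\le \frac{CM}{\lambda\rho^2}\Big(\epsilon(t)+\frac{\sigma^2}{\lambda n}\Big).$$
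Hence $\xi$ can be deleted from (2) when the growth holds on all of $\mathcal W$. In either case, for fixed problem constants, the bound tends to $O(1/n+d/n^2)$ as $\epsilon(t)\to0$.

The term $\sigma^2/(\lambda n)$ is attained by $f(w,z)=\frac\lambda2\|w\|^2-\sigma z\langle e_1,w\rangle$ with a random sign $z$. The next theorem, proved in Appendix B.3, shows that the dimension term is attained too.

**Theorem 3.** *Let $L_1,\lambda,\sigma>0$, and suppose $\kappa\ge C$, $n\ge C\kappa$ and $d\ge Cn/\kappa$. For each item below, there is a problem on a ball $\mathcal W\subset\mathbb R^d$ that satisfies Assumption 1, has gradient variance at most $\sigma^2$ at $w^*$, and has the stated properties.*

*(i) The growth inequality of Assumption 2 holds on all of $\mathbb R^d$. With probability at least $1/2$, the empirical minimizer $w_S^*$ is unique and*
$$R(w_S^*)-R(w^*)\ge c\,\frac{\kappa d}{n}\cdot\frac{\sigma^2}{\lambda n}.$$

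*(ii) The risk $R$ is $\lambda$-strongly convex on $\mathbb R^d$. With probability at least $1/2$, the empirical minimizer is unique and*
$$R(w_S^*)-R(w^*)\ge\frac{c}{\log(n/\kappa)}\cdot\frac{\kappa d}{n}\cdot\frac{\sigma^2}{\lambda n}.$$

Fix $L_1,\lambda,\sigma$, and take $d\asymp n^2$ in (i) or $d\asymp n^2\log n$ in (ii). The construction then has bounded $D$, $M$ and $L_0$, while its excess risk stays bounded away from zero. Thus $n\asymp\sqrt d$ is the threshold for consistency of empirical risk minimization under Assumptions 1 and 2.

**Comparison.** For non-negative smooth convex losses and a globally strongly convex, Lipschitz $R$, Zhang et al. (2017) prove the high-probability bound $\tilde O(d/n+\kappa R(w^*)/n)$. They remove its dimension term when $n=\tilde\Omega(\kappa d)$. For the expected excess risk, Theorem 2 replaces $d/n$ by $d/n^2$ and asks only for local growth. When $d=n^{3/2}$, for example, it gives $O(n^{-1/2})$ where the earlier bound is vacuous. Compared with Theorem 3 of YWM, it needs no second derivatives, although it takes the losses to be convex and smooth on $\mathbb R^d$ rather than only on $\mathcal W$.

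### 3.3 Excess Risk with Lipschitz Hessians

Under the hypotheses of YWM, no curvature is lost.

**Theorem 4.** *Under Assumption 3, suppose each $f(\cdot,z)$ is convex on $\mathcal W$ and $\nabla^2R(w^*)\succeq\lambda I$. Then*
$$
\begin{aligned}
\mathbb E[R(w_t)-R(w^*)]\le{}&16\epsilon(t)+\frac{96\sigma^2}{\lambda n}\\
&+\min\{M,L_0D\}\Big\{\mathbb P\Big(\Delta_t\ge\frac{\lambda^3}{48L_2^2}\Big)+de^{-n/(8\kappa)}+2\exp\Big(-\frac{n\lambda^4}{2304L_0^2L_2^2}\Big)\Big\}.
\end{aligned}
$$

The proof, in Appendix B.4, is a standard localization argument; compare Ostrovskii and Bach (2021).

**Comparison.** The coefficient of $1/n$ is now of order $\sigma^2/\lambda$, and $d$ and $\lambda^4$ occur only in exponentially decaying terms. This answers the question of YWM about $\lambda$. The optimization error also enters linearly instead of through its square root.

With suitable step sizes, projected GD has $\epsilon(t)=O(1/t)$ (Bubeck, 2015), and projected SGD has $\epsilon(t)=O(\log t/\sqrt t)$ (Shamir and Zhang, 2013). For $n\ge16\kappa\log(2d)$, their excess risks are therefore $O(t^{-1}+n^{-1})$ and $O(t^{-1/2}\log t+n^{-1})$. The corresponding bounds in YWM are $\tilde O(t^{-1/2}+n^{-1})$ and $\tilde O(t^{-1/4}+n^{-1})$.

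## 4 Excess Risk under Non-Convex Problems

We now drop convexity and adopt the landscape condition of YWM.

**Assumption 4 (Strict saddle).** There are $\alpha,\lambda>0$ such that $\|\nabla R\|>\alpha$ on the boundary of $\mathcal W$. Wherever $\|\nabla R(w)\|\le\alpha$, the smallest eigenvalue of $\nabla^2R(w)$ has absolute value at least $\lambda$.

Let $w_1^*,\dots,w_K^*$, with $K\ge1$, be the interior local minima of $R$. They form a compact set of isolated points, so $K$ is finite. Put $\Gamma=\max_kR(w_k^*)-R(w^*)$.

**Theorem 5.** *Under Assumptions 3 and 4, suppose that with probability at least $1-\delta$,*
$$\|\nabla R_S(w_t)\|\le\zeta(t)\le\alpha/2,\qquad \nabla^2R_S(w_t)\succ-\tfrac\lambda2I .$$
*Then*
$$\mathbb E[R(w_t)-R(w^*)]\le\min\Big\{\Gamma,\ \epsilon(t)+M\sqrt{\frac{2\log(K+1)}n}\Big\}+\frac{6\zeta(t)^2}{\lambda}+\frac{48L_0^2\log(2eK)}{\lambda n}+M(\delta+\xi_n).$$
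*Here, with $r=\min\{\alpha/(8L_1),\lambda/(8L_2)\}$,*
$$\xi_n=4d\,(1+2D/r)^d\exp\big(-cn\min\{\alpha^2/L_0^2,\ \kappa^{-2}\}\big).$$

The proof is in Appendix C. As in YWM, $\xi_n$ is exponentially small when $d/n$ is below a problem-dependent constant.

**Comparison.** Theorem 5 of YWM has terms of order $K/\sqrt n$, $K\log d/n$ and $\zeta(t)$. These become $\sqrt{\log(K+1)/n}$, $\log(2K)/n$ and $\zeta(t)^2$. Their fast rate assumes that, with high probability, all *empirical* local minima are global. Sampling noise can destroy this property even when two population minima have equal value. Here the population condition $\Gamma=0$ suffices.

## 5 Related Works

**Generalization.** Dimension-free fast rates are known for strongly convex losses (Shalev-Shwartz et al., 2009; Klochkov and Zhivotovskiy, 2021; Liu and Tong, 2024). Nguyen-Cung and Nguyen (2026) extend them to problems in which every empirical risk has quadratic growth. All of these assume curvature on the sample. Theorem 3 shows that population curvature cannot replace that assumption.

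Under population growth, Zekhnini, Escande and Iutzeler (2026) obtain the order $(d+\log K)/n$ for global minimizers of possibly non-smooth, non-convex empirical risks. Our proof of Theorem 5 follows the landscape approach of Mei, Bai and Montanari (2018) and YWM.

**Excess risk.** For general convex Lipschitz losses, the worst empirical minimizer has excess risk $\tilde\Theta(d/n+1/\sqrt n)$ (Feldman, 2016; Carmon et al., 2024). Burla and Livni (2026) construct a non-smooth problem in linear dimension whose unique empirical minimizer overfits.

Our lower bound takes from Feldman the use of exponentially many nearly orthogonal directions. From Burla and Livni it takes the idea of recording the sample in one block of coordinates and linking that record to a bad direction in another block. The new difficulty is to keep every loss smooth and the population risk strongly convex. We resolve it with restricted isometries (Candès, Romberg and Tao, 2006).

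**Proof techniques.** Lemma 1 uses fresh samples to shrink a residual geometrically, an idea from the golfing scheme of Gross (2011). Lemma 3 below is a local complexity argument in the manner of Bartlett, Bousquet and Mendelson (2005), with the self-bounding property of smooth losses used by Srebro, Sridharan and Tewari (2010).

## 6 Conclusion

For smooth convex losses with local population growth, the worst-case excess risk of empirical minimization has order $1/n+d/n^2$, up to the point where this becomes constant. Lipschitz Hessians remove the second term. For globally strongly convex population risks, our upper and lower bounds still differ by a factor $\log(n/\kappa)$. The non-convex bound still needs $n$ to be at least proportional to $d$.

## Appendix A. Standard Inequalities

Below, $\bar X$ is the mean of $m$ i.i.d. copies of $X$.

**(A1)** (Pinelis, 1994.) If $X$ is a centered vector with $\|X\|\le A$, then $\mathbb P(\|\bar X\|\ge x)\le2e^{-mx^2/(2A^2)}$.

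**(A2)** (Tropp, 2012.) Let $X$ be a symmetric $d\times d$ matrix. If $0\preceq X\preceq AI$ and $\mathbb EX=I$, then $\bar X\succeq I/2$ with probability at least $1-de^{-m/(8A)}$. If $\mathbb EX=0$ and $\|X\|\le A$, then $\mathbb P(\|\bar X\|\ge x)\le2de^{-mx^2/(8A^2)}$.

**(A3)** (Bousquet, 2002.) Consider a separable class of functions with values in $[0,A]$ and means at most $u$. Let $Z$ be the largest absolute difference between sample mean and expectation over the class. With probability at least $1-e^{-x}$,
$$Z\le2\mathbb EZ+C\sqrt{Aux/m}+CAx/m .$$

**(A4)** (Sudakov–Fernique; see Vershynin, 2018.) Let $\omega(T)=\mathbb E\sup_{w\in T}\langle\gamma,w\rangle$ be the Gaussian width, where $\gamma$ is a standard Gaussian vector. If $\Phi$ is $A$-Lipschitz on $T$, then $\omega(\Phi(T))\le A\,\omega(T)$.

**(A5)** (Davidson and Szarek, 2001.) Consider a matrix with $p$ rows, at most $p/16$ columns and independent $N(0,1/p)$ entries. Its singular values all lie in $[1/2,3/2]$ with probability at least $1-2e^{-p/32}$.

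## Appendix B. Proofs in Section 3

We translate so that $w^*=0$. Under Assumption 1, $b(\cdot,z)$ is convex and $L_1$-smooth on $\mathbb R^d$, and it attains its minimum value $0$ at the origin. Hence
$$0\le b(w,z)\le\frac{L_1}2\|w\|^2,\qquad\|\nabla b(w,z)\|^2\le2L_1b(w,z).\tag{3}$$
The last inequality follows from $b(w-\nabla b(w,z)/L_1,z)\ge0$ and smoothness.

### B.1 Proofs in Section 3.1

**Proof of Lemma 1.** Let $N=\lceil m/(28\kappa)\rceil$. Start at $x=0$ and repeat the following rule.

- If $\|x\|\le\tau$ and fewer than $N$ pushes have been made, make a *push*: $x^+=\mathcal P_{\mathcal W}(x+\tau y)$.
- Otherwise take the next unused sample $z_i$ and make a *gradient step*: $x^+=\mathcal P_{\mathcal W}\big(x-\nabla b(x,z_i)/(2L_1)\big)$. Stop if no sample remains.

For every $w\in\mathcal W$, a push satisfies
$$\|x^+-w\|^2\le\|x-w\|^2-2\tau\langle y,w\rangle+3\tau^2.\tag{4}$$
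By convexity and (3), a gradient step satisfies
$$
\begin{aligned}
\|x^+-w\|^2&\le\|x-w\|^2-\frac{b(x,z_i)-b(w,z_i)}{L_1}+\frac{\|\nabla b(x,z_i)\|^2}{4L_1^2}\\
&\le\|x-w\|^2+\frac{b(w,z_i)}{L_1}-\frac{b(x,z_i)}{2L_1}.
\end{aligned}\tag{5}
$$
At the step that uses $z_i$, put $X_i=2b(x,z_i)/(L_1\|x\|^2)\in[0,1]$, with $X_i=1$ if $x=0$. Taking $w=0$ in (5) gives
$$\|x^+\|\le e^{-X_i/8}\|x\|.\tag{6}$$
A push ends at norm at most $2\tau$. Hence $\|x\|\le2\tau\le\rho$ throughout.

The point at which $z_i$ is used depends only on $z_1,\dots,z_{i-1}$. Assumption 2 therefore gives $\mathbb E[X_i\mid z_1,\dots,z_{i-1}]\ge1/\kappa$. Since $e^{-X_i}\le1-(1-e^{-1})X_i$, Markov's inequality yields
$$\mathbb P\Big(\sum_iX_i<\frac m{2\kappa}\Big)\le\exp\Big(\frac m{2\kappa}-\frac{(1-e^{-1})m}\kappa\Big)\le e^{-m/(8\kappa)}.$$
Work on the complementary event.

Before the $N$th push, gradient steps start only from points of norm greater than $\tau$. By (6), the $X_i$ in any uninterrupted run of such steps sum to at most $8\log2+1<7$. The first move is a push, so there are at most $N-1$ such runs. Together they contribute at most $7(N-1)<m/(4\kappa)$.

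It follows that the $N$th push takes place, and that the later steps contribute at least $m/(4\kappa)$. The final point $\bar x$ thus satisfies $\|\bar x\|\le2\tau e^{-m/(32\kappa)}$. Summing (4) and (5) over all moves gives
$$\|w\|^2-2\|\bar x\|\|w\|\le\|\bar x-w\|^2\le\|w\|^2-2N\tau\langle y,w\rangle+3N\tau^2+\frac{mB_S(w)}{L_1}.$$
Rearrange, divide by $2N\tau$, and use $m/(2NL_1)\le14/\lambda$. ∎

Theorem 1 needs two more lemmas. The first bounds the size of an empirical sublevel set.

**Lemma 2.** *Under Assumptions 1 and 2, let $S$ have size $m$, with $k=m/\kappa\ge C\log(2d)$. Fix $0<\tau\le\rho/2$, and let*
$$T=\{w\in\mathcal W:B_S(w)\le\lambda\tau^2\},\qquad r=\max_{w\in T}\|w\| .$$
*With probability at least $1-e^{-k/16}$, we have $r\le32\tau\sqrt{1+32d/k}$ and $\omega(T)\le48\tau\sqrt d$.*

*Proof.* For a unit vector $y$, let $h(y)=\max_{w\in T}\langle y,w\rangle\in[0,r]$. Call $y$ *bad* if $h(y)>16\tau+2e^{-k/32}r$. By Lemma 1, each fixed $y$ is bad with probability at most $e^{-k/8}$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-k/16}$ the bad vectors have normalized spherical measure at most $e^{-k/16}$. Work on this event.

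Put $\theta=(1+32d/k)^{-1/2}$. Our condition on $k$ ensures $2e^{-k/32}\le\theta/2$. A Gaussian vector satisfies $\gamma_1/\|\gamma\|\ge\theta$ whenever $\gamma_1\ge\sqrt k/4$ and $\sum_{i\ge2}\gamma_i^2\le2d$. So for any unit vector $v$, the cap $\{y:\langle y,v\rangle\ge\theta\}$ has measure at least
$$\tfrac12\,\mathbb P(\gamma_1\ge\sqrt k/4)>e^{-k/16},$$
where we used $k\ge C$.

The cap centered in the direction of a longest vector of $T$ therefore contains a vector that is not bad. This gives $\theta r\le16\tau+\theta r/2$, that is, $\theta r\le32\tau$. The spherical mean of $h$ is then at most
$$16\tau+(2e^{-k/32}+e^{-k/16})r\le16\tau+\theta r\le48\tau .$$
Multiplying by $\mathbb E\|\gamma\|\le\sqrt d$ bounds $\omega(T)$. ∎

The second lemma gives uniform convergence on a set of small width.

**Lemma 3.** *Under Assumption 1, let $T\subset\mathcal W$ be a fixed compact convex set that contains $0$ and lies in the ball of radius $r$ about $0$. Let $S$ have size $m$, and let $u>0$ satisfy $u\ge CL_1\omega(T)^2/m$. With probability at least $1-\exp(-cmu/(L_1r^2))$, every $w\in T$ with $B_S(w)<u/2$ has $B(w)\le u$.*

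*Proof.* Let $T_u=\{w\in T:B(w)\le u\}$, which is convex, and let $Z=\sup_{T_u}|B_S-B|$. On $T_u$, (3) gives
$$\sum_i\|\nabla b(w,z_i)\|^2\le2L_1mB_S(w)\le2L_1m(u+Z).$$
Thus $\Phi(w)=(b(w,z_i))_{i\le m}$ is $\sqrt{2L_1m(u+Z)}$-Lipschitz on $T_u$, and $\Phi(0)=0$. Gaussian symmetrization, (A4) and Jensen's inequality give
$$\mathbb EZ\le\frac Cm\,\mathbb E\,\omega(\Phi(T_u))\le C\omega(T)\sqrt{\frac{L_1(u+\mathbb EZ)}m}\le\frac{u+\mathbb EZ}{10}.$$
The last step uses the condition on $u$. Hence $\mathbb EZ\le u/9$. Applying (A3) with $A=L_1r^2/2$ and $x=cmu/A$ shows that $Z\le u/2$ with the stated probability.

On this event, suppose $w\in T$ has $B(w)>u$. Choose $s\in(0,1)$ with $B(sw)=u$. By convexity, $B_S(w)\ge B_S(sw)\ge u-Z\ge u/2$. ∎

**Proof of Theorem 1.** Split $S$ into disjoint parts $S_1,S_2$, each of size at least $n/3$. Since $b\ge0$, we have $B_{S_i}\le3B_S$.

Fix $0<\tau\le\rho/2$, and let $T$ be the set of Lemma 2 for $S_1$. Outside an event of probability $e^{-cn/\kappa}$, it has $r^2\le C\Lambda\tau^2$ and $\omega(T)^2\le Cd\tau^2$. Conditionally on $S_1$, apply Lemma 3 to $S_2$ with $u=C\Lambda\lambda\tau^2$. This choice is admissible because $L_1d\tau^2/n\le\Lambda\lambda\tau^2$, and its failure probability is at most $e^{-cn/\kappa}$.

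If $B_S(w)\le\lambda\tau^2/3$, then $w\in T$ and $B_{S_2}(w)<u/2$. So with probability at least $1-2e^{-cn/\kappa}$, for all $w\in\mathcal W$,
$$B_S(w)\le\lambda\tau^2/3\quad\Longrightarrow\quad B(w)\le C\Lambda\lambda\tau^2.\tag{7}$$

Take a union bound over $\tau=2^{-l}\rho/2$ with $0\le l\le\lceil n/\kappa\rceil$. Given $w$ with $B_S(w)\le\lambda\rho^2/12$, use the smallest of these $\tau$ for which the premise of (7) holds. Then either $\lambda\tau^2\le12B_S(w)$ or $\tau^2\le\rho^2e^{-n/\kappa}$. Finally, $\Lambda\le2d$ and $n/\kappa\ge C\log(2d)$. The factor $C\Lambda$ in front of $e^{-n/\kappa}$ and the number of scales are therefore absorbed by decreasing $c$. ∎

### B.2 Proof of Theorem 2

Keep the split $S_1,S_2$. Write $g_i=g_{S_i}$ and $G=\max_i\|g_i\|$, so that $\mathbb EG^2\le6\sigma^2/n$.

Condition on $S_i$. If $0<\|g_i\|\le\lambda\rho/168$, apply Lemma 1 to the other part with $y=-g_i/\|g_i\|$ and $\tau=84\|g_i\|/\lambda$. After multiplying by $\|g_i\|$, we get for all $w\in\mathcal W$
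$$-\langle g_i,w\rangle\le\frac{168\|g_i\|^2}\lambda+\frac12B_S(w)+2e^{-n/(96\kappa)}\|g_i\|\|w\| .\tag{8}$$
This is trivially true when $g_i=0$.

Next apply Lemma 1 to $S$, with $\tau=\rho/2$ and each of the $2d$ signed coordinate vectors. Since $\|w\|_\infty\ge\|w\|/\sqrt d$ and $2e^{-n/(32\kappa)}\le1/(2\sqrt d)$, we get
$$\|w\|\le2\sqrt d\,\Big(\rho+\frac{28B_S(w)}{\lambda\rho}\Big).\tag{9}$$
These applications of Lemma 1, together with Theorem 1, fail with total probability at most $Ce^{-cn/\kappa}$. Work outside the failure event.

Suppose $G\le\lambda\rho/168$. By (9), the last term of (8) is at most
$$\sqrt d\,e^{-n/(96\kappa)}\big(\lambda\rho^2+B_S(w)\big)\le\lambda\rho^2e^{-n/(200\kappa)}+\tfrac14B_S(w).$$
The vector $g_S$ is a convex combination of $g_1$ and $g_2$. Also $R_S(w_t)-R_S(0)\le\Delta_t$. So (1) and (8) give
$$\ell(w_t)+\frac14B_S(w_t)\le\Delta_t+\frac{168G^2}\lambda+\lambda\rho^2e^{-n/(200\kappa)}.\tag{10}$$

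If $\Delta_t\le c\lambda\rho^2$ and $G\le c\lambda\rho$, the right side of (10) is at most $\lambda\rho^2/48$. Theorem 1 then applies at $w_t$ and yields
$$R(w_t)-R(0)=\ell(w_t)+B(w_t)\le C\Lambda\Big(\Delta_t+\frac{G^2}\lambda\Big)+C\lambda\rho^2e^{-cn/\kappa}.$$
In every other case the excess risk is at most $M$. Chebyshev's inequality and (A1) bound $\mathbb P(G>c\lambda\rho)$ by $C$ times the minimum appearing in $\xi$. Taking expectations and using $\lambda\rho^2\le M$ proves (2). ∎

### B.3 Proof of Theorem 3

Let $k\ge16$ be an integer, to be chosen in Step 5, with $k\le c_1d$ for a small numerical constant $c_1$. Put $m=8k$ and $d'=d-m\ge d/2$. We write primal vectors as $w=(a,u)$ and dual vectors as $y=(p,q)$, both in $\mathbb R^m\times\mathbb R^{d'}$. The block $a$ will record the sample, and the block $u$ will overfit.

**Step 1: records.** For $j\in\mathbb Z_{\ge0}^m$, let $|j|=\sum_zj_z$. With $\mathbf 1$ the all-ones vector, define
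$$\mathcal J=\Big\{j:\ \frac k2\le|j|\le2k,\ \ \big\|j-\tfrac18\mathbf 1\big\|^2\le4k\Big\},\qquad a_j=\frac{j-\frac18\mathbf 1}{|j|}.$$
Then $|\mathcal J|\le\binom{10k}{2k}\le2^{10k}$. Each $j\in\mathcal J$ has at least $6k=3m/4$ zero coordinates, so $\|a_j\|^2\ge3/(128k)$.

Any $i,j\in\mathcal J$ share at least $4k$ zero coordinates. Those coordinates give $\|a_i-a_j\|\ge\frac{\sqrt k}4\big|\frac1{|i|}-\frac1{|j|}\big|$. Combining this with
$$\frac{i-j}{|i|}=a_i-a_j-\Big(\frac1{|i|}-\frac1{|j|}\Big)\big(j-\tfrac18\mathbf 1\big),$$
we obtain
$$\|i-j\|\le18k\,\|a_i-a_j\| .\tag{11}$$
Set $\eta=\frac1{32}(18k)^{-2}$. For distinct $i,j\in\mathcal J$,
$$\eta\le\tfrac1{32}\|a_i-a_j\|^2,\qquad\tfrac14\|a_j\|^2-\eta\ge\frac1{200k}.\tag{12}$$

**Step 2: directions.** Let $r=\lfloor c_1d/k\rfloor\ge1$ and $Q=c_1d/\log k$. Call $J\subset\mathcal J$ *light* if $|J|\le r$, or if $\sum_{j\in J}\|j-j_0\|^2\le Q$ for some $j_0\in\mathcal J$. A light set has at most $2c_1d$ elements.

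There are at most $(|\mathcal J|+1)^r$ light sets of the first kind. For the second kind, write each nonzero $j-j_0$ as a list of $\|j-j_0\|_1\le\|j-j_0\|^2$ signed coordinate vectors, and mark the last entry of each list. Concatenation encodes $J\setminus\{j_0\}$ as a word of length at most $Q$ in $4m$ letters. So there are at most $2|\mathcal J|(4m+1)^Q$ sets of this kind. Altogether, there are at most $e^{Cc_1d}$ light sets.

For small $c_1$, (A5) and a union bound now provide a $d'\times|\mathcal J|$ matrix $V$, with columns $v_j$, such that
$$\tfrac12\|x\|\le\|Vx\|\le2\|x\|\quad\text{if $x$ is supported on a union of four light sets.}\tag{13}$$
For arbitrary $x$, order its coordinates by decreasing magnitude and cut them into blocks of size $r$. The norms of all blocks after the first sum to at most $\|x\|_1/\sqrt r$. Applying (13) to each block gives
$$\|Vx\|\le2\|x\|+\frac{2\|x\|_1}{\sqrt r},\qquad\|x\|\le2\|Vx\|+\frac{5\|x\|_1}{\sqrt r}.\tag{14}$$

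**Step 3: smooth convex functions.** Set
$$s=\sqrt{r/k}\ \text{ in case (i)},\qquad s=\frac{\sqrt Q}{288k}\ \text{ in case (ii)}.$$
For $z\in\{1,\dots,m\}$, let $A_z$ consist of the non-negative vectors $\alpha\in\mathbb R^{\mathcal J}$ that are supported on $\{j:j_z\ge1\}$ and have total mass $\beta=\sum_j\alpha_j\le1$. Define
$$H(y,\alpha)=\frac12\|y\|^2+\sum_j\alpha_j\Big(\eta+s\langle v_j,q\rangle-\frac14\|p-a_j\|^2\Big)-\frac{\beta+\beta^2}8\|q\|^2,$$
$$\phi_z(w)=\max_y\min_{\alpha\in A_z}\{\langle w,y\rangle-H(y,\alpha)\}.$$
The function $H$ is $\frac12$-strongly convex in $y$ and concave in $\alpha$. Thus $\phi_z$ is the conjugate of a $\frac12$-strongly convex function, so it is convex with a $2$-Lipschitz gradient. By the minimax theorem, each $w$ has a saddle point $(y,\alpha)$, and
$$y=\nabla\phi_z(w),\qquad\alpha\in\arg\max_{A_z}H(y,\cdot),\qquad w=\nabla_yH(y,\alpha).\tag{15}$$
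By (12), $(0,0)$ is a saddle point for $w=0$. In particular, $\nabla\phi_z(0)=0$.

*In case (ii), the support of every $\alpha$ in (15) is light.* To prove this, let $a_{j_0}$ be a record nearest to $p$, so that $\|p-a_j\|\ge\frac12\|a_j-a_{j_0}\|$ for all $j$. If $\alpha_j>0$, then $\partial H/\partial\alpha_j\ge0$. For such $j\ne j_0$, (12) gives
$$s\langle v_j,q\rangle\ge\tfrac1{32}\|a_j-a_{j_0}\|^2+\tfrac18\|q\|^2\ge\tfrac18\|a_j-a_{j_0}\|\,\|q\| .\tag{16}$$
The first inequality also forces $q\ne0$.

If the support were not light, it would contain a minimal set $J$ with $\sum_{j\in J}\|j-j_0\|^2>Q$. This set omits $j_0$ and is the union of a light set and a singleton. By (13), $\sum_{j\in J}\langle v_j,q\rangle^2\le4\|q\|^2$. Then (16) gives $\sum_{j\in J}\|a_j-a_{j_0}\|^2\le256s^2$. By (11), $\sum_{j\in J}\|j-j_0\|^2\le(288ks)^2=Q$, a contradiction.

**Step 4: curvature of the average.** Let
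$$\bar\phi(w)=\frac1m\sum_{z=1}^m\phi_z(w)+\frac12\|a\|^2 .$$
We show that, for a numerical constant $c_0>0$,
$$\bar\phi(w)-\bar\phi(w')-\langle\nabla\bar\phi(w'),w-w'\rangle\ge\frac{c_0}2\|w-w'\|^2.\tag{17}$$
Here $w$ is arbitrary, and $w'=(a',u')$ is zero in case (i) and arbitrary in case (ii).

Fix $z$, and take saddle points $(y,\alpha)$ and $(y',\alpha')$ for $w$ and $w'$. In case (i), take $(y',\alpha')=(0,0)$. Put $E_z=\phi_z(w)-\phi_z(w')-\langle y',w-w'\rangle$. Substituting the saddle values gives
$$E_z=\big[H(y',\alpha)-H(y,\alpha)-\langle w,y'-y\rangle\big]+\big[H(y',\alpha')-H(y',\alpha)\big].\tag{18}$$
By (15) and strong convexity, the first bracket is at least $\frac14\|y-y'\|^2$. The second is at least $\frac18(\beta-\beta')^2\|q'\|^2$, because $\alpha'$ maximizes the concave quadratic $H(y',\cdot)$ over $A_z$.

The second block of $w=\nabla_yH(y,\alpha)$ reads
$$u=\Big(1-\frac{\beta+\beta^2}4\Big)q+sV\alpha .$$
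With $h=u-u'$ and $x_z=s(\alpha-\alpha')$, it follows that
$$\|h-Vx_z\|\le\|q-q'\|+\tfrac34|\beta-\beta'|\,\|q'\|\le5\sqrt{E_z}.\tag{19}$$

We claim that, for all $z,\tilde z$,
$$\|x_z-x_{\tilde z}\|\le C\big(\sqrt{E_z}+\sqrt{E_{\tilde z}}\big),\qquad\|h\|\le C\big(\|x_z\|+\sqrt{E_z}\big).\tag{20}$$
In case (ii), each $x_z$ is supported on two light sets, so (20) follows from (13) and (19). In case (i), (12) shows that the second bracket in (18) is at least $\beta/(200k)$. Therefore
$$\frac{\|x_z\|_1}{\sqrt r}=\frac\beta{\sqrt k}\le\sqrt{\frac\beta k}\le\sqrt{200E_z},$$
and (20) follows from (14) and (19).

For each $j\in\mathcal J$, the $j$th coordinate of $x_{\tilde z}$ vanishes for at least $3m/4$ values of $\tilde z$. Hence
$$\frac1m\sum_{\tilde z}\|x_z-x_{\tilde z}\|^2\ge\frac34\|x_z\|^2 .$$
Averaging over $z$ and using (20), we get $\|h\|^2\le\frac Cm\sum_zE_z$. The left side of (17) equals $\frac1m\sum_zE_z+\frac12\|a-a'\|^2$, so (17) follows.

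**Step 5: the learning problem.** Choose $k=\lceil3n/(c_0\kappa)\rceil$. The hypotheses ensure $16\le k\le\min\{n,c_1d\}$ and $k\asymp n/\kappa$. Let $z$ take each value in $\{1,\dots,m\}$ with probability $1/(8n)$, and the value $0$ otherwise. Let $e_z$ be the coordinate vectors of $\mathbb R^m$, with $e_0=0$. With $\vartheta^2=\sigma^2n/(L_1^2k)$, define
$$f(\vartheta w,z)=\frac{L_1\vartheta^2}3\Big[\mathbf 1_{\{z\ne0\}}\Big(\phi_z(w)+\frac12\|a\|^2\Big)-2\Big\langle e_z-\frac{\mathbf 1}{8n},a\Big\rangle\Big].$$
Let $\mathcal W$ be the ball of radius $\vartheta(4/\sqrt k+2s)$ about $0$. It contains every point $\vartheta(a_j,sv_j)$. Add a constant to $f$ to make it non-negative on $\mathcal W$.

These losses are convex and $L_1$-smooth. The linear term has mean zero, so up to a constant
$$R(\vartheta w)=\frac{L_1\vartheta^2k}{3n}\,\bar\phi(w).$$
Thus $w^*=0$. By (17), $R$ has the required growth or strong convexity, with modulus $c_0L_1k/(3n)\ge\lambda$. The gradient variance at $0$ is at most $\frac49L_1^2\vartheta^2k/n\le\sigma^2$.

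**Step 6: the empirical minimizer.** For $1\le z\le m$, let $j_z$ count the occurrences of $z$ in $S$. Then $\mathbb E\|j-\frac18\mathbf 1\|^2\le k$, and $|j|$ has mean $k$ and variance at most $k$. Markov's and Chebyshev's inequalities give
$$\mathbb P(j\in\mathcal J)\ge1-\frac14-\frac4k\ge\frac12 .$$
On this event, up to a constant,
$$R_S(\vartheta w)=\frac{L_1\vartheta^2}{3n}\sum_{z=1}^mj_z\Big[\big(\phi_z(w)-\langle a_j,a\rangle\big)+\big(\tfrac12\|a\|^2-\langle a_j,a\rangle\big)\Big].\tag{21}$$

Fix $z$ with $j_z\ge1$, and let $y^j=(a_j,0)$. The conjugate of $\phi_z$ is finite everywhere, so $\phi_z-\langle y^j,\cdot\rangle$ has a minimizer. Any minimizer $w$ has $\nabla\phi_z(w)=y^j$. Moreover,
$$H(y^j,\alpha)=\tfrac12\|a_j\|^2+\sum_i\alpha_i\big(\eta-\tfrac14\|a_j-a_i\|^2\big).$$
By (12), its unique maximizer over $A_z$ is the unit mass at $j$. So (15) forces $w=(a_j,sv_j)$.

This point does not depend on $z$, and it also minimizes the second parenthesis in (21). Hence the unique empirical minimizer is $w_S^*=\vartheta(a_j,sv_j)$. Since $\|v_j\|\ge1/2$,
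$$R(w_S^*)-R(0)\ge\lambda\vartheta^2s^2/8 .$$
In case (i), $s^2\ge cd/k^2$, so the right side is at least
$$\frac{c\lambda\sigma^2nd}{L_1^2k^3}\asymp\frac{\kappa d}n\cdot\frac{\sigma^2}{\lambda n}.$$
In case (ii), $s^2\ge cd/(k^2\log k)$ and $\log k\le C\log(n/\kappa)$, which gives the second bound. ∎

### B.4 Proof of Theorem 4

Let $A=\nabla^2R(0)$, $q(w)=w^\top Aw\ge\lambda\|w\|^2$ and $r=\lambda/L_2$. Apply (A2) to $A^{-1/2}\nabla^2f(0,z)A^{-1/2}$. With probability at least $1-de^{-n/(8\kappa)}$, we have $\nabla^2R_S(0)\succeq A/2$. Work on this event.

For $w\in\mathcal W$ with $\|w\|\le r$, the errors of the second-order Taylor expansions of $R$ and $R_S$ are at most $L_2\|w\|^3/6\le q(w)/6$. So $B_S(w)\ge q(w)/12$ and $B(w)\le2q(w)/3$. Also $|\langle g_S,w\rangle|\le q(w)/24+6\|g_S\|^2/\lambda$. By (1),
$$R_S(w)-R_S(0)+\frac{6\|g_S\|^2}\lambda\ge\ell(w)+\frac{q(w)}{24}\ge\frac{R(w)-R(0)}{16}.\tag{22}$$

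Suppose $\Delta_t<\lambda r^2/48$ and $\|g_S\|^2<\lambda^2r^2/288$. The first inequality in (22) then gives $R_S(w)-R_S(0)>\Delta_t$ whenever $\|w\|=r$. By convexity, $R_S-R_S(0)\le\Delta_t$ on the segment from $0$ to $w_t$. Hence $\|w_t\|<r$, and (22) yields
$$R(w_t)-R(0)\le16\Delta_t+96\|g_S\|^2/\lambda .$$
In every other case the excess risk is at most $\min\{M,L_0D\}$. Take expectations, using $\mathbb E\|g_S\|^2=\sigma^2/n$ and (A1) for vectors bounded by $2L_0$. ∎

## Appendix C. Proof in Section 4

**Proof of Theorem 5.** Let $F=R-R_S$, and take an $r$-net of $\mathcal W$ with at most $(1+2D/r)^d$ points. By (A1) and (A2), with probability at least $1-\xi_n$, we have $\|\nabla F\|\le\alpha/4$ and $\|\nabla^2F\|\le\lambda/4$ on the net. Assumption 3 and the choice of $r$ then give
$$\|\nabla F\|\le\alpha/2,\qquad\|\nabla^2F\|\le\lambda/2\qquad\text{on }\mathcal W.\tag{23}$$

Suppose that (23) and the conditions on $w_t$ hold. Then $\|\nabla R(w_t)\|\le\alpha$ and $\nabla^2R(w_t)\succ-\lambda I$. By Assumption 4, $w_t$ belongs to
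$$\mathcal D=\{w\in\mathcal W:\|\nabla R(w)\|\le\alpha,\ \nabla^2R(w)\succeq\lambda I\},$$
which is a compact subset of the interior of $\mathcal W$.

Run the flow $\dot x(s)=-\nabla R(x(s))$ from $x(0)=w_t$. Along it,
$$\frac{d}{ds}\|\nabla R\|^2=-2\,\nabla R^\top\nabla^2R\,\nabla R .$$
Near any point of $\mathcal D$ the Hessian is positive definite, so the gradient norm cannot increase there. Assumption 4 then keeps the smallest eigenvalue at least $\lambda$. The flow therefore stays in $\mathcal D$, and $\|\nabla R(x(s))\|\le e^{-\lambda s}\|\nabla R(w_t)\|$. It converges to some $w_k^*$, and integration gives
$$\|w_t-w_k^*\|\le\frac{\|\nabla R(w_t)\|}\lambda,\qquad R(w_t)-R(w_k^*)\le\frac{\|\nabla R(w_t)\|^2}{2\lambda}.\tag{24}$$

Let $G=\max_l\|\nabla F(w_l^*)\|$ and $X=\zeta(t)+G$. By (23) and (24),
$$\|\nabla R(w_t)\|\le\zeta(t)+\|\nabla F(w_t)\|\le X+\frac\lambda2\|w_t-w_k^*\|\le X+\frac12\|\nabla R(w_t)\| .$$
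So $\|\nabla R(w_t)\|\le2X$ and $\|w_t-w_k^*\|\le2X/\lambda$. The second inequality in (24) gives
$$R(w_t)-R(w^*)\le\Gamma+2X^2/\lambda.\tag{25}$$
Taylor's formula and (23) also give
$$F(w_t)-F(w_k^*)\le G\|w_t-w_k^*\|+\frac\lambda4\|w_t-w_k^*\|^2\le\frac{3X^2}\lambda .$$
Since $R(w_t)-R(w^*)\le\Delta_t+F(w_t)-F(w^*)$, we obtain
$$R(w_t)-R(w^*)\le\Delta_t+\max_l\big(F(w_l^*)-F(w^*)\big)_++3X^2/\lambda.\tag{26}$$

By (A1), $\mathbb P(G^2\ge x)\le2Ke^{-nx/(8L_0^2)}$. Integrating gives $\mathbb EG^2\le8L_0^2\log(2eK)/n$. By Hoeffding's lemma, each $F(w_l^*)-F(w^*)$ is centered and sub-Gaussian with variance proxy $M^2/n$. The maximum in (26) therefore has expectation at most $M\sqrt{2\log(K+1)/n}$.

Finally, $3X^2\le6\zeta(t)^2+6G^2$, and the excluded events contribute at most $M(\delta+\xi_n)$. Taking expectations in (25) and (26) and keeping the smaller bound proves the theorem. ∎
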